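# Optimal Uplink Communication for Federated Generalized Tensor Factorization of Sparse Health Records

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Generalized tensor factorization extracts phenotypes from sparse health records by fitting Poisson, Bernoulli or other likelihoods. Federated algorithms reduce its uplink cost by compressing gradients, but they guarantee only stationarity. We determine how many bits are needed to come within $\varepsilon$ per recorded event of the *global* optimum on the pooled data. Let $n$ be the total size of the feature modes and $S$ the number of events. For Poisson factorization of any fixed order and any fixed rank at least three, the answer is $\min\{S,n/\varepsilon^2\}$, up to logarithmic factors and a short message per client. The upper bound needs a single upload of samples, covers general losses, and admits patient-level differential privacy for large populations. The lower bound holds with two clients, unlimited interaction and free downlink. It also holds for a bounded rank-two model under the logit loss and other likelihood losses. Thus dimension and accuracy multiply in the cost of likelihood factorization, whereas they are known to add for least squares.

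**KEYWORDS:** Tensor Factorization, Federated Learning, Communication Complexity, Computational Phenotyping

## 1 INTRODUCTION

An electronic health record (EHR) tensor counts, for each patient, the co-occurrences of diagnoses, procedures and medications. Its low-rank components serve as phenotypes [10]. Because its entries are rare counts or indicators, it is naturally fitted with the likelihood losses of generalized tensor factorization (GTF) [11]. When the patients belong to different hospitals, the fit has to be computed over a network with limited uplink.

Ma, Zhang, Lou, Xiong and Ho [13] developed federated GTF with three levels of communication reduction: random blocks, compressed elements and infrequent rounds. Their savings are measured against uncompressed gradient descent, and their theorems concern stationarity. This leaves the underlying question open: *how many bits must the hospitals upload to obtain a factorization as good as the centralized one?*

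Sparsity dictates how to measure quality. The MIMIC-III tensor in [13] has over $4\times10^{12}$ entries. On a sparse tensor of this size, predicting almost nothing already gives a tiny loss per entry. We therefore measure excess loss *per recorded event*. For the Poisson loss this is the excess log-perplexity.

### 1.1 Contributions

First, we give an algorithm, **FedGTF-ML**, that is globally $\varepsilon$-optimal per event. At rank $R$, its $K$ clients together upload $\tilde O(L^2R^2n/\varepsilon^2+K)$ bits (Theorem 4.1). Here $L$ bounds the loss of one event and is logarithmic for Poisson factorization. No convexity, generative model or similarity between clients is assumed. A differentially private version has the same cost (Theorem 4.2).

Second, as our main result, we prove that no protocol does substantially better at fixed rank (Theorems 5.1 and 5.2). For ordinary Poisson factorization of rank at least three, the optimal uplink is

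$$\tilde\Theta\big(\min\{S,\ n/\varepsilon^2\}\big),$$

apart from the additive $\tilde O(K)$. Below $n/\varepsilon^2$ events, uploading the raw data is essentially optimal in the worst case. Above that threshold, one upload of samples is essentially optimal. No combination of compression, error feedback and local updates can improve on this by more than logarithmic factors.

Third, we separate likelihood losses from least squares. Distributed PCA costs $O(KRn)+\mathrm{poly}(KR/\varepsilon)$ words [5]. No bound of this form holds for Kullback–Leibler (KL) factorization, even for rank-three matrices (Remark 2).

These results concern communication. The server still faces a nonconvex problem, which we do not claim to solve in polynomial time.

## 2 PRELIMINARIES AND BACKGROUND

### 2.1 Notation

**Table 1: Symbols and notation**

| Symbol | Definition |
|---|---|
| $I_1$; $I_2,\dots,I_D$ | Sizes of the patient mode and the feature modes |
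| $n$, $P$ | $\sum_{d\ge2}I_d$, and the number $Rn$ of shared parameters |
| $\mathcal E$, $E$ | The set of cells $[I_2]\times\dots\times[I_D]$, and its size |
| $x_i$, $s_i$ | Record of patient $i$ (a multiset of cells), and its size |
| $S$ | Total number $\sum_i s_i$ of events |
| $\Delta_R$, $\mathbf e_r$ | Probability simplex, and its vertices |

The order $D\ge2$ is fixed, and $0<\varepsilon<1$. Tildes hide polylogarithmic factors in the problem parameters. Nets and Lipschitz constants refer to the sup norm.

### 2.2 Federated Generalized Tensor Factorization

Let $\theta=(\mathbf A_{(2)},\dots,\mathbf A_{(D)})\in\Theta$ be the shared factors and $a\in\mathcal A$ a row of the patient factor. Write $x_e$ for the multiplicity of cell $e$ in a record $x$. Minimizing over the patient factor turns the GTF objective with loss $f$ into

$$F(\theta)=\sum_i\varphi(x_i,\theta),\qquad \varphi(x,\theta)=\inf_{a\in\mathcal A}\sum_{e\in\mathcal E}f\Big(\sum_{r=1}^Ra_r\prod_{d\ge2}\mathbf A_{(d)}(e_d,r),\ x_e\Big).$$

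**Definition 2.1.** Shared factors $\hat\theta$ are *$\varepsilon$-optimal* if $F(\hat\theta)\le\inf_\Theta F+\varepsilon S$.

The records are split among $K$ clients, and the server has no data. A protocol may use shared randomness, any number of rounds and free downlink. Its *uplink* is the worst-case total length of the clients' self-delimiting messages. The server outputs $\hat\theta$, after which each client fits its own patient rows.

*Poisson GTF* uses $f(m,x)=m-x\log m$ and arbitrary nonnegative factors. Rescale the columns of the shared factors to be probability vectors. Optimizing the scale of $a$ then gives

$$\varphi(x,\theta)=|x|-|x|\log|x|-\max_{\alpha\in\Delta_R}\sum_{e\in x}\log\langle\alpha,h_e\rangle,\qquad h_e(r)=\prod_{d\ge2}\mathbf A_{(d)}(e_d,r).\tag{1}$$

**Existing distributed factorization.** Earlier results fall into three groups. 1) Federated GTF solvers [13, 15] use local gradient steps. Statistical guarantees are available when the data follow a topic model [19]. 2) Worst-case global guarantees are known for Frobenius error, both for matrices [5] and for tensors [17]. Woodruff and Zhong [18] allow nonlinear transformations of the entries but still measure Frobenius error. Their $\Omega(1/\varepsilon^2)$ lower bound does not multiply the dimension. 3) Li, Wang and Woodruff [12] prove $\tilde\Omega(n/\varepsilon^2)$ bounds for subspace sketches. A sketch must answer arbitrary queries, so such bounds do not cover interactive protocols that need only one good solution.

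### 2.3 Multilevel Sampling and Lower Bound Techniques

Our algorithm applies multilevel Monte Carlo [7], which has previously been used for nested maxima [8] and sample average approximation [16]. Its private version uses the exponential mechanism [14] on small databases, following [4].

From [12] we take the idea that a function with a kink has large high-degree Fourier coefficients on a cube of dimension $\log(1/\varepsilon)$. Encoding cuts by two-word documents appears in [1], and three-terminal cut gadgets go back to [6]. Our information argument follows [3]; see [2] for related bounds on finding an intersection. The new step is to make *every near-optimal factorization* solve many intersection problems. We do this with data whose good factorizations must break many independent symmetries.

## 3 PROPOSED METHODS

### 3.1 Separating Events from Zeros

We write the loss of a record as

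$$\varphi(x,\theta)=c(x)+\min_{a\in\mathcal A}\Big[G(a,\theta)+\sum_{e\in x}\ell_e(a,\theta)\Big].\tag{2}$$

Every loss on binary data has this form. If $m_e$ is the model entry, take $G=\sum_ef(m_e,0)$ and $\ell_e=f(m_e,1)-f(m_e,0)$. The same formulas cover count losses that are affine in $x$. The server knows $G$, so zeros never need to be sampled.

Put $G^*(\theta)=\min_aG(a,\theta)$ and

$$\Psi(s;e_1,\dots,e_t;\theta)=\min_{a\in\mathcal A}\Big[\frac{G(a,\theta)-G^*(\theta)}s+\frac1t\sum_{u=1}^t\ell_{e_u}(a,\theta)\Big].$$

### 3.2 FedGTF-ML: One Upload of Multilevel Samples

Sampling patients and then estimating each one accurately gives a bound of order $n/\varepsilon^4$. Algorithm 1 instead samples many patients coarsely and corrects the bias with a few finer samples. With $L,\Lambda$ from Assumption 4.1, failure probability $\delta$, and a large absolute constant $C_0$, set

$$\rho=R\log\frac{3\Lambda}\varepsilon,\qquad J=\Big\lceil\log_2\frac{L^2\rho}{\varepsilon^2}\Big\rceil,$$

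$$Q=P\log\frac{3\Lambda(J+1)}\varepsilon+\log\frac{2(J+1)}\delta,\qquad N_l=\big\lceil C_0Q(J+1)^22^{J-l}\big\rceil.$$

**Algorithm 1: FedGTF-ML**

1. **On each client $k$:** report its number of patients and its number $S_k$ of events.
2. **On the server:** create $N_l$ slots at each level $l=0,\dots,J$. Assign each slot independently, choosing client $k$ with probability $S_k/S$.
3. **On each client $k$:** for each assigned slot of level $l$, draw a local patient $i$ with probability $s_i/S_k$. Upload $s_i$ and $2^l$ independent uniform events of $x_i$.
4. **On the server:** for a slot of level $l$, let $Y_l(\theta)$ be $\Psi$ on all its events minus $\Psi$ on the first half. Subtract nothing when $l=0$. With $\bar Y_l$ the average over that level, minimize
$$\hat F(\theta)=I_1G^*(\theta)+S\sum_{l=0}^J\bar Y_l(\theta).$$

Step 3 discloses fragments of records. The private version runs it on synthetic records instead (Appendix A.2).

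## 4 ALGORITHM ANALYSIS

### 4.1 Accuracy and Privacy Analysis

**Assumption 4.1.** *(Bounded Event Loss) After rescaling, $\mathcal A\subset[-1,1]^R$ and $\Theta\subset[-1,1]^P$ are compact. Equation (2) holds with $|\ell_e|\le L$, and $G$ and all $\ell_e$ are $\Lambda$-Lipschitz, where $L,\Lambda\ge1$.*

For the logit loss, $L$ bounds the absolute log-odds. The constant $\Lambda$ enters only through logarithms.

**Theorem 4.1.** *Under Assumption 4.1, Algorithm 1 has uplink $\tilde O(L^2R^2n/\varepsilon^2+K)$, and with probability at least $1-\delta$,*

$$\sup_{\theta\in\Theta}\Big|\hat F(\theta)+\sum_ic(x_i)-F(\theta)\Big|=O(\varepsilon S).\tag{3}$$

*After rescaling $\varepsilon$ by an absolute constant, its output is $\varepsilon$-optimal. For Poisson GTF, $\varepsilon$-optimality is achieved with uplink $\tilde O(R^2n/\varepsilon^2+K)$ and no assumption.*

**Remark 1.** Because (3) is uniform, the server may add constraints or nonsmooth regularizers on the shared factors after the upload. A Lipschitz row-wise regularizer on the patient factor can be included in $G$.

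**Theorem 4.2.** *Suppose also that each record has between $1$ and $\bar s$ events and that the clients' patient counts are public. There is a threshold $S_0=\tilde O(KPL^3\bar s^4/(\varepsilon_{\rm p}\varepsilon^3))$ such that, for $S\ge S_0$, the guarantees of Theorem 4.1 hold with a transcript that is $\varepsilon_{\rm p}$-differentially private under replacement of one record.*

### 4.2 Complexity Analysis

**Communication Complexity.** Step 1 uses $O(K\log(S+I_1))$ bits. Step 3 sends $\sum_lN_l2^l=O(QJ^3L^2\rho/\varepsilon^2)$ events, at $O(\log(ES))$ bits each including record sizes. This is the uplink in Theorem 4.1. Alternatively, all the data can be sent in $\tilde O(S+K)$ bits.

**Computational Complexity.** In Algorithm 1, a client's work is nearly linear in its data and its message. The private version uses a search over synthetic databases and is not computationally efficient.

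## 5 LOWER BOUNDS

In this section $K\ge2$, and a protocol must return $\varepsilon$-optimal factors with probability at least $2/3$ on every input.

**Theorem 5.1.** *Fix $D\ge2$ and $R\ge3$. There are $C,\varepsilon_0>0$ such that the following holds for $\varepsilon\le\varepsilon_0$, $n\ge C\log(1/\varepsilon)$ and $S\ge C$. Every protocol for Poisson GTF on inputs with at most $S$ events has uplink at least*

$$\frac{\min\{S,\ n/\varepsilon^2\}}{\log^C(1/\varepsilon)}.$$

The same obstruction arises whenever a model can give each cell probability about $1/E$ and vary its log-probability smoothly.

**Definition 5.1.** A loss $f$ is a *rare-event loss* if, for some $c_f>0$, all $E\ge2$ and all $\zeta\in(0,\frac12)$, there are $m_0,\beta$ and $\gamma\ge c_f\zeta$ such that on $|m-m_0|\le\beta$,

$$\big|E\beta\,\partial_mf(m,0)-\gamma\big|\le\zeta\gamma,\qquad\big|\beta\,\partial_m[f(m,1)-f(m,0)]+\gamma\big|\le\zeta\gamma.$$

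Differentiation verifies the examples in Table 2, each with $\gamma=\zeta/4$.

**Table 2: Rare-event losses**

| Loss | $f(m,x)$ | $m_0$ | $\beta$ |
|---|---|---|---|
| Bernoulli, logit | $\log(1+e^m)-xm$ | $-\log(E-1)$ | $\gamma$ |
| Bernoulli, odds | $\log(1+m)-x\log m$ | $1/(E-1)$ | $\gamma m_0$ |
| Poisson, log link | $e^m-xm$ | $-\log E$ | $\gamma$ |
| Poisson, identity link | $m-x\log m$ | $1/E$ | $\gamma m_0$ |

**Theorem 5.2.** *For every rare-event loss there are $C,\varepsilon_0>0$ with the following property. For $\varepsilon\le\varepsilon_0$ and $I_2\ge C\log(1/\varepsilon)$, there are $m_0,\beta$ such that fitting*

$$m_{ijk}=m_0+\beta a_iv_jc_k,\qquad a_i,v_j,c_k\in[-1,1],$$

*to binary $I_1\times I_2\times2$ tensors, with $I_1$ unrestricted, needs uplink at least $I_2/(\varepsilon^2\log^C(1/\varepsilon))$.*

For the losses in Table 2 this model has $L=O(\log E)$, so Theorem 4.1 matches the bound.

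**Remark 2.** The generalized KL divergence differs from the Poisson objective by a term depending only on the data. Its minimum is at most $S\log E$, as uniform shared factors show. Hence a $(1+\varepsilon)$-approximation is $(\varepsilon\log E)$-optimal. For $\varepsilon\le\varepsilon_0/\log E$ and $n\ge C\log(1/\varepsilon)$, it therefore needs $\tilde\Omega(n/\varepsilon^2)$ bits. This rules out a KL analogue of the additive bound for PCA [5].

**Remark 3.** With two clients and fixed rank, a round of the algorithms in [13] uploads $\tilde O(n)$ bits. Any method with that message size needs $\tilde\Omega(\varepsilon^{-2})$ rounds to guarantee global $\varepsilon$-optimality. This does not conflict with guarantees of stationarity. Our bounds are asymptotic, and their logarithmic exponents are large.

## 6 CONCLUSION

We have determined, up to logarithms, the uplink needed to match centralized Poisson factorization at every fixed rank at least three. The same law holds for bounded models under other likelihood losses. In the worst case, interaction saves only logarithmic factors over one upload of samples. The optimal dependence on growing rank, Poisson rank two, and logit models with unbounded factors remain open.

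## APPENDIX

## A ANALYSIS OF ALGORITHM 1

### A.1 Proof of Theorem 4.1

For $s_i>0$, let $\psi_i(\theta)$ be $\Psi$ evaluated on the whole record $x_i$. Then

$$F-\sum_ic(x_i)=I_1G^*+\sum_{i:\,s_i>0}s_i\psi_i.$$

Every $\Psi$ lies in $[-L,L]$ and is $3\Lambda$-Lipschitz in $\theta$.

Fix $\theta$ and $i$, and let $\Psi_t$ use $t\le2^J$ random events of $x_i$. Two minima differ by at most the uniform distance between the functions minimized. The set $\mathcal A$ has an $(\varepsilon/\Lambda)$-net of size at most $e^\rho$. Hoeffding's inequality [9] on this net gives

$$\Pr\Big[|\Psi_t-\psi_i|>2\varepsilon+L\sqrt{2(\rho+u)/t}\Big]\le2e^{-u}\qquad(u\ge0).$$

Since $L^2\rho\le\varepsilon^22^J$, the variable $\Psi_t-\psi_i$ has subgaussian norm $O(\varepsilon\sqrt{2^J/t})$, uniformly in $i$. Thus $Y_l$ has subgaussian norm $O(\varepsilon2^{(J-l)/2})$. For $l=0$ this follows from $|Y_0|\le L$. By the choice of $N_l$,

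$$\Pr\big[|\bar Y_l-\mathbb EY_l|>\varepsilon/(J+1)\big]\le2e^{-Q}.$$

The expectations telescope:

$$\sum_l\mathbb EY_l=\mathbb E\Psi_{2^J}=\frac1S\sum_is_i\psi_i+O(\varepsilon).$$

Take a union bound over the levels and over an $\varepsilon/(\Lambda(J+1))$-net of $\Theta$ with at most $(3\Lambda(J+1)/\varepsilon)^P$ points. The failure probability is at most $\delta$. The sum $\sum_l\bar Y_l$ is $6\Lambda(J+1)$-Lipschitz, so (3) extends from the net to $\Theta$.

For Poisson GTF, mix every shared column with the uniform distribution, giving the latter weight $\varepsilon/D$. Each $h_e(r)$ retains at least the fraction $(1-\varepsilon/D)^{D-1}\ge e^{-\varepsilon}$ of its value. Restricting to such factors therefore raises the optimum by at most $\varepsilon S$. On this set, (1) satisfies Assumption 4.1 with $\mathcal A=\Delta_R$, $G=0$, $L=1+\sum_{d\ge2}\log(DI_d/\varepsilon)$ and $\log\Lambda=O(L+\log R)$. ∎

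### A.2 Proof of Theorem 4.2

Consider the query $x\mapsto|x|$ and the queries $x\mapsto\varphi(x,\theta)-c(x)-G^*(\theta)$, for $\theta$ in an $\varepsilon/(3\Lambda\bar s)$-net. They are bounded by $L\bar s$, and the logarithm of their number is $\tilde O(P)$. By Hoeffding's inequality, each client has a multiset of $M=\tilde O(PL^2\bar s^2/\varepsilon^2)$ records that matches all its query averages within $\varepsilon$.

Client $k$, with $I_{1k}$ patients, applies the exponential mechanism to all multisets of $M$ admissible records. There are at most $(E+1)^{\bar sM}$ of them. The score is minus the largest query error, with sensitivity $2L\bar s/I_{1k}$. This selection is $\varepsilon_{\rm p}$-private [14]. With probability at least $1-\delta/K$, its error is at most

$$\varepsilon+\frac{4L\bar s}{\varepsilon_{\rm p}I_{1k}}\big(\bar sM\log(E+1)+\log(K/\delta)\big).$$

Multiply by $I_{1k}$ and sum over $k$. Since $I_1\le S$ and $S\ge S_0$, the total error is $O(\varepsilon S)$. The queries are $3\Lambda\bar s$-Lipschitz in $\theta$, so this holds throughout $\Theta$.

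Now run Algorithm 1 with each synthetic record of client $k$ repeated $I_{1k}$ times, and divide $\hat F$ by $M$. The synthetic data have $O(MS)$ events, so (3) follows after adjusting $\delta$. Each patient affects only one selection, and everything afterwards is post-processing. ∎

## B A GENERAL REDUCTION

### B.1 Auxiliary Definitions

Let $p$ be a large even integer, $N=2^p$ and $B\ge1$. There are $B$ *blocks*, each with $2p$ *switches* indexed by $[p]\times\{0,1\}$. The group $\Gamma=\{\pm1\}^{2pB}$ flips switches, and $\pi_b$ denotes the part of $\pi\in\Gamma$ in block $b$.

For $T\subset[p]$, put $\chi_T(x)=\prod_{u\in T}x_u$, and let $\chi=\chi_{[p]}$. The set $T$ *selects* switch $(u,1)$ if $u\in T$ and switch $(u,0)$ otherwise. For a block state $\sigma\in\{\pm1\}^{2p}$, let $\sigma^T\in\{\pm1\}^p$ list the selected signs. Then

$$\chi(\sigma^T)=\omega(\sigma)\chi_T(z(\sigma)),\qquad\omega(\sigma)=\prod_u\sigma_{u,0},\quad z(\sigma)_u=\sigma_{u,0}\sigma_{u,1}.\tag{4}$$

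Write $\varphi(x,\theta)=c(x)-\gamma g(x,\theta)$ with $\gamma>0$. We call $g$ the *gain* and extend it additively to multisets of records.

A *switch system with integer exponent $C$* consists of:

- an action of $\Gamma$ on $\Theta$ and a reference point $\theta^\circ$;
- an *anchor* multiset of records $X^\circ$;
- *probe* records $y_b(T,x)$, for $b\in[B]$, $T\subset[p]$ and $x\in\{\pm1\}^p$;
- for each $b$, disjoint sets $\Theta_{b,\sigma}\subset\Theta$;
- a number $\kappa$.

Block $b$ is *set* at $\theta$, with state $\sigma$, if $\theta\in\Theta_{b,\sigma}$. We require $\gamma,|\kappa|\ge p^{-C}$ and the following properties.

**(S1) Symmetry.** For $\pi\in\Gamma$, we have $g(X^\circ,\pi\theta)=g(X^\circ,\theta)$, $\pi\Theta_{b,\sigma}=\Theta_{b,\pi_b\sigma}$, and $g(y_b(T,x),\pi\theta)=g(y_b(T,x\pi_b^T),\theta)$.

**(S2) Size.** The anchor has at most $p^CB$ events and each probe has at most $p^C$. Their gains at $\theta^\circ$ are finite, and for all $\theta$,
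$$\sum_b\max_{T,x}\big[g(y_b(T,x),\theta)-g(y_b(T,x),\theta^\circ)\big]\le p^CB.$$

**(S3) Rigidity.** If $g(X^\circ,\theta)\ge g(X^\circ,\theta^\circ)-p^{-C}B$, all but at most $B/50$ blocks are set.

**(S4) Parity.** For $\theta\in\Theta_{b,\sigma}$ and every $T$, the gain $g(y_b(T,x),\theta)$ varies by at most $p^C$ over $x$. Moreover, for uniform $x$,
$$\mathbb E_x\big[\chi(x)g(y_b(T,x),\theta)\big]=\kappa\big(\chi(\sigma^T)+\xi_T\big),\qquad|\xi_T|\le p^{-2}.$$

**(S5) Entropy.** For each $b,\sigma$, the vectors $(g(y_b(T,x),\theta))_{T,x}$ with $\theta\in\Theta_{b,\sigma}$ contain a $2^{-p}$-net of size at most $e^{p^3}$.

### B.2 Additional Lemma

Draw $U,V\in\{0,1\}^{[B]\times[N]}$ as follows. Each position independently gets a random owner among two parties. The owner receives a uniform bit and the other party receives $0$. Then each block is independently *planted* with probability $1/2$, meaning that a uniform position $z_b$ is overwritten with $(1,1)$.

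**Lemma B.1.** *Let $N\ge8$. Suppose the transcript and public coins of a two-party protocol determine guesses $\hat z_b$, and the expected number of planted blocks with $\hat z_b=z_b$ is at least $B/4$. Then the protocol communicates at least $BN/256$ bits.*

*Proof.* We use three facts about the Hellinger metric $\mathsf h$ [3].

1. If a uniform bit selects one of two distributions, a sample carries at least their $\mathsf h^2$ in bits of information about it.
2. The transcript laws of a private-coin protocol on two input bits satisfy $\mathsf h(\Pi_{10},\Pi_{01})=\mathsf h(\Pi_{00},\Pi_{11})$.
3. Total variation satisfies $\mathrm{TV}\le\sqrt2\,\mathsf h$.

Let $\Pi$ be the transcript, and condition throughout on the public coins and the owners. The blocks are independent, and $(U_b,V_b)$ determines whether $b$ is planted. Within an unplanted block the positions are independent. So the communication is at least

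$$\sum_bI(U_b,V_b;\Pi)\ge\frac12\sum_{b,z}I(U_{bz},V_{bz};\Pi\mid b\text{ unplanted}).$$

In the $(b,z)$ term, condition also on whether and where the other blocks are planted. These variables are independent of $(U_{bz},V_{bz})$, so this conditioning can only increase that term. We therefore need to check that the displayed bound survives it.

To do so, let $\mathcal D$ denote the planting data of *all* blocks, and condition on $\mathcal D$ from the start. Given $\mathcal D$ and the owners, all positions are independent. Hence the communication is at least

$$I(U,V;\Pi\mid\mathcal D)\ge\sum_{b,z}I(U_{bz},V_{bz};\Pi\mid\mathcal D)\ge\frac12\sum_{b,z}I(U_{bz},V_{bz};\Pi\mid\mathcal D_{-b},\ b\text{ unplanted}),$$

which is the required strengthened bound.

Fix the conditioning in a term of this last sum, except for the owner of $(b,z)$. The two parties can sample all other positions privately. Let $\Pi_{uv}$ be the transcript law when position $(b,z)$ is given the value $(u,v)$. Averaging over its owner, the term is at least

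$$\tfrac12\big[\mathsf h^2(\Pi_{00},\Pi_{10})+\mathsf h^2(\Pi_{00},\Pi_{01})\big]\ge\tfrac14\mathsf h^2(\Pi_{00},\Pi_{11})\ge\tfrac18\mathrm{TV}^2(\Pi_{00},\Pi_{11}).$$

Now average over $b$, $z$ and the conditioning. The law $\Pi_{11}$ corresponds to planting at $z$, so it gives $\hat z_b=z$ with probability at least $1/2$. Under $\Pi_{00}$ this probability is at most $2/N$, because an unplanted position equals $(0,0)$ with probability $1/2$. The average total variation is thus at least $1/4$. Jensen's inequality gives the bound $BN/256$. ∎

### B.3 Main Reduction

**Lemma B.2.** *For each $C$ there are $C',p_0$ with the following property. Given a switch system with exponent $C$ and $p\ge p_0$, consider two-client inputs with at most $p^{C'}NB$ events. Minimizing $F$ on these inputs within $p^{-C'}\sqrt N B$, with probability $2/3$, needs uplink at least $BN/256$.*

*Proof.* Identify $[N]$ with $\{\pm1\}^p$, and take $U,V$ from Lemma B.1. Put

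$$\lambda=p^{4C+6},\qquad A=\lambda|\kappa|\sqrt N/p\ \ge\sqrt N.$$

**Encoding.** For each block $b$ and each $T\ne\emptyset$, the first client computes $\hat U_b(T)=\mathbb E_z[U_b(z)\chi_T(z)]$. It clips $\mathrm{sgn}(\kappa)\sqrt N\hat U_b(T)/p$ to $[-1,1]$, obtaining $w_T$. It then creates $\lambda$ independent probes $y_b(T,x)$, choosing $x$ with probability $(1+w_T\chi(x))/N$. The second client does the same with $V$. The first client also holds $3\lambda Np^{2C}$ copies of the anchor. There are at most $p^{O(1)}NB$ events.

**Concentration.** Fix $b$ and put $\Phi=U_b+V_b$. Let $g_b(\theta)$ be the total gain of the probes of this block, and let

$$\bar g_b(\theta)=2\lambda\sum_{T\ne\emptyset}\mathbb E_x\,g(y_b(T,x),\theta).$$

By (S1), $\bar g_b$ is $\Gamma$-invariant. Call the block *faithful* if, for all $\sigma$ and all $\theta\in\Theta_{b,\sigma}$,

$$\Big|g_b(\theta)-\bar g_b(\theta)-A\,\omega(\sigma)\big(\Phi(z(\sigma))-\tfrac12\big)\Big|\le A/10.\tag{5}$$

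We claim this has probability $1-o(1)$ as $p\to\infty$, uniformly in $B$.

Planting changes a Fourier coefficient of $U_b$ or $V_b$ by at most $1/N$. By Hoeffding's inequality, clipping occurs in the block with probability at most $4Ne^{-2(p-1)^2}$. Also $|\hat\Phi(\emptyset)-\frac12|\le\frac1{100}$ with probability $1-o(1)$.

Fix $\theta\in\Theta_{b,\sigma}$. In the absence of clipping, (S4) and (4) give

$$\mathbb E[g_b-\bar g_b\mid U,V]=A\,\omega(\sigma)\big(\Phi(z(\sigma))-\hat\Phi(\emptyset)\big)+A\sum_zr_z\Phi(z),$$

where $r_z=N^{-1}\sum_{T\ne\emptyset}\xi_T\chi_T(z)$. We have $\sum_zr_z=0$ and, by Parseval's identity, $\sum_zr_z^2\le p^{-4}$. Before planting, the values $\Phi(z)$ are independent uniform bits. Hence

$$\Pr\Big[\Big|\sum_zr_z\Phi(z)\Big|>\tfrac1{100}+2p^{-2}\Big]\le2e^{-p^4/10^4}.$$

Given $U,V$, the gain $g_b(\theta)$ is a sum of at most $2\lambda N$ independent terms, each of range at most $p^C$. It deviates from its mean by more than $A/100$ with probability at most

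$$2\exp\big(-\lambda\kappa^2/(10^4p^{2C+2})\big)\le2e^{-p^4/10^4}.$$

Take a union bound over the at most $4^pe^{p^3}$ net points supplied by (S5). Moving to a net point changes $g_b-\bar g_b$ by at most $4\lambda\le A/100$. This proves the claim.

**Decoding.** Choose $C'$ large enough that a successful output $\theta$ has total gain within $B\sqrt N/100$ of the supremum. Comparing with $\theta^\circ$ and using (S2),

$$3\lambda Np^{2C}\big[g(X^\circ,\theta^\circ)-g(X^\circ,\theta)\big]\le2\lambda Np^CB+B\sqrt N/100\le3\lambda Np^CB.$$

By (S3), at most $B/50$ blocks are unset. For a set block with state $\sigma$, guess $\hat z_b=z(\sigma)$. Guess arbitrarily for the others.

Consider the faithful, set, planted blocks whose guess is wrong. Apply one element of $\Gamma$ that moves each of them to a state with $\omega=1$ and $z=z_b$, and acts trivially on the other blocks. By (S1), the gains of the anchor and of the other blocks do not change. In a moved block, $\omega(\Phi-\frac12)$ rises from at most $\frac12$ to $\frac32$. By (5), its gain rises by at least $A/2$. Near-optimality therefore allows at most $B/50$ such blocks.

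The expected number of correct planted guesses is at least $\frac23\cdot\frac B2-\frac B{25}-o(B)\ge B/4$. Two parties who exchange their uplink messages can both simulate the server with public coins, including its downlink. Lemma B.1 now applies. ∎

## C SWITCH SYSTEMS

For $\sigma\in\{\pm1\}^p$, put $k(x)=\#\{u:x_u\sigma_u=1\}$. Let $\partial$ be the forward difference. For any function $q$ and $0\le r\le p$, the binomial formula gives

$$\mathbb E_x[\chi(x)q(k(x))]=\chi(\sigma)\,2^{-p}\sum_i(-1)^{p-r-i}\binom{p-r}i\partial^rq(i).\tag{6}$$

### C.1 Poisson Loss

Take $D=2$ and fix $R\ge3$. Constants may depend on $R$. The shared factor has rows $h_e$ and columns summing to one. The gain is the maximum in (1), with $\gamma=1$. Set

$$W=p^8,\qquad\tau=p^{-30},\qquad\zeta=p^{-124}.$$

**Lemma C.1.** *The function $\max_{\alpha\in\Delta_R}\sum_{i=1}^s\log\langle\alpha,h_i\rangle$ is $Rs^2$-Lipschitz on any convex set of tuples of nonnegative rows satisfying $\|h_i\|_\infty\ge1/R$.*

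*Proof.* At a maximizer, first-order optimality gives $\sum_ih_i(r)/\langle\alpha,h_i\rangle\le s$ for every $r$. Hence $\langle\alpha,h_i\rangle\ge1/(Rs)$. Keeping this $\alpha$, a perturbation of size $\eta$ lowers the value by at most $Rs^2\eta+O(\eta^2)$. Subdivide the segment between two tuples and let the mesh tend to zero. ∎

**Construction.** There are *terminal* features $t_1,\dots,t_R$. The *light* features are one $o_b$ for each block and six features $q_1,\dots,q_6$ for each switch. Any further features are unused. The light records of the anchor are:

- for each switch and each $i$: $32R+1$ copies of $\{q_i\}$; one copy of $\{q_i,q_{i+1}\}$, with indices modulo $6$; and three copies of $\{q_i,t_r\}$ for each $r$ in the *list* $\{i,i+1\}$, reduced modulo $3$ into $\{1,2,3\}$;
- for each block: one record consisting of $o_b$ and $26$ copies of $t_1$, and two records each consisting of $o_b$ and $26$ copies of $t_3$.

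Let $d_e$ count the occurrences of light feature $e$ in these records. Put $M=\sum_ed_e=\Theta(pB)$ and $Z=M/\zeta$. Complete the anchor with $Z$ copies of each singleton $\{t_r\}$.

Let $k_0=p/2+1$. From the $u$-th switch selected by $T$, the probe $y_b(T,x)$ takes $q_1$ if $x_u=1$ and $q_4$ otherwise. It also contains $W-k_0$ copies of $t_1$, $W$ copies of $t_2$ and $W$ copies of $o_b$.

Flipping a switch exchanges its rows $q_i$ and $q_{i+3}$. This preserves the anchor.

Write a light row as $h_e=(\nu_e/Z)u_e$ with $u_e\in\Delta_R$. Then $\sum_e\nu_e\le RZ$. The gain of a record is the sum of $\log(\nu_e/Z)$ over its light events, plus a *normalized gain* computed with the rows $u_e$. Normalized gains are nonpositive. Let $\mathcal L(u)$ be the normalized gain of all light anchor records when $h_{t_r}=\mathbf e_r$, and let $\mathcal L^*$ be its maximum. It is a sum of separate terms for the switches and the features $o_b$, and $|\mathcal L^*|=O(M)$.

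**Lemma C.2.** *A switch term of $\mathcal L$ has exactly two maximizers. They have $(u_{q_1},u_{q_4})=(\mathbf e_1,\mathbf e_2)$ and $(\mathbf e_2,\mathbf e_1)$, which we call signs $+1$ and $-1$. The term of $o_b$ is maximized at $u^*=\frac13\mathbf e_1+\frac23\mathbf e_3$. In either case, a deficit $\eta<1$ forces distance at most $\sqrt\eta$ from a maximizer.*

*Proof.* Each $q_i$ lies in eight pair records. By Lemma C.1, rounding its row $u$ to a nearest vertex loses at most $32R(1-\|u\|_\infty)$ on them. The singletons gain at least $(32R+1)(1-\|u\|_\infty)$. So rounding improves the term by at least the distance moved.

View vertices as colors. A pair gains $0$ if its colors agree and $-\log4$ otherwise. A color outside the list costs an extra $3\log4$, more than two cycle edges can repay. With listed colors, the edge $q_iq_{i+1}$ is monochromatic only if both ends have color $i+1$ modulo $3$. The monochromatic edges therefore form a matching. The optima are the two perfect matchings, with colorings $(1,3,3,2,2,1)$ and $(2,2,1,1,3,3)$. Every other coloring loses at least $\log4$.

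For $o_b$, put $p_r(u)=\max_\alpha[26\log\alpha_r+\log\langle\alpha,u\rangle]$ and $\bar u_r=\max(u_r,1/27)$. Since $\langle\alpha,u\rangle\le\bar u_r(1+26(1-\alpha_r))$, we have $\log u_r\le p_r(u)\le\log\bar u_r$. If $u_1,u_3\ge1/27$, then

$$p_1+2p_3=\log(4/27)-3\,\mathrm{KL}(u^*\|u),$$

and Pinsker's inequality applies. Otherwise $p_1+2p_3\le\log(1/27)$, a deficit of at least $\log4$. ∎

Define $\Theta_{b,\sigma}$ by the following conditions, up to a permutation of the columns:

- each terminal row $h_{t_r}$ is within $\tau$ of $\mathbf e_r$;
- in block $b$, each $\nu_e$ lies in $[d_e/2,2d_e]$;
- in block $b$, each $u_e$ is within $\tau$ of the maximizer with signs $\sigma$.

These sets are disjoint, and (S1) holds. For $\theta^\circ$, take a maximizer of $\mathcal L$ and $\nu_e=d_e$, and give the remaining mass of column $r$ to $t_r$. The light rows then have total mass $\zeta$.

**Verification of (S3).** The terminal singletons gain at least $-M-\zeta M$ at $\theta^\circ$. Hence

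$$g(X^\circ,\theta^\circ)\ge\sum_ed_e\log(d_e/Z)-M+\mathcal L^*-O(\zeta M).\tag{7}$$

Suppose $g(X^\circ,\theta)\ge g(X^\circ,\theta^\circ)-\zeta M$. Jensen's inequality gives $\sum_ed_e\log(\nu_e/d_e)\le M\log(R/\zeta)$. Since normalized gains are nonpositive, (7) implies

$$Z\sum_r\log\|h_{t_r}\|_\infty\ge-O(M\log(1/\zeta)).$$

So each terminal row has an entry at least $1-\sqrt\zeta$. These entries lie in different columns. After permuting columns, $\|h_{t_r}-\mathbf e_r\|_\infty\le\sqrt\zeta$.

The terminal singletons now gain at most $-Z\sum_r(1-h_{t_r}(r))\le-\sum_e\nu_e$. By Lemma C.1, the light records have normalized gain at most $\mathcal L(u)+O(\sqrt\zeta M)$. Comparing with (7),

$$\sum_e\Big[\nu_e-d_e-d_e\log\frac{\nu_e}{d_e}\Big]+\big[\mathcal L^*-\mathcal L(u)\big]=O(\sqrt\zeta M).$$

The left side is a sum of nonnegative contributions from the blocks. All but at most $B/50$ contributions are $O(p\sqrt\zeta)=O(p^{-61})$. Those blocks are set, by Lemma C.2.

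**Verification of (S4).** The terms $\log(\nu_e/Z)$ in a probe sum to an affine function of $x$, so they do not affect its parity coefficient. Replacing the normalized and terminal rows by their ideal values changes the gain by $O(W^2\tau)=O(p^{-14})$.

Let $k=\#\{u:x_u\sigma^T_u=1\}$ and $j=k-k_0$. The ideal gain is

$$\max_\alpha\Big[(W+j)\log\alpha_1+(W+p-k)\log\alpha_2+W\log\frac{\alpha_1+2\alpha_3}3\Big].$$

Only the first three coordinates are used. Substitute $(\alpha_1,\alpha_2,\alpha_3)=(ay,1-a,a(1-y))$, which separates the maximization. Up to a constant independent of $k$, the maximum over $a$ is

$$(2W+j)\log(2W+j)+(W+p-k)\log(W+p-k).$$

By Taylor's theorem this is a quadratic polynomial in $k$ plus $O(p^3/W^2)$. The quadratic has zero parity coefficient.

The remaining part is $\max_{0\le y\le1}[(W+j)\log y+W\log(2-y)]$. For $j\ge0$ it equals $0$. For $j<0$ it is attained at $y=1+j/(2W+j)$ and equals $j^2/(4W)+O(p^3/W^2)$. Thus nonnegativity of the patient row creates the kink $q(k)/(4W)$, where $q(k)=\max(k_0-k,0)^2$.

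The difference $\partial^3q$ equals $-1$ at $p/2-1$ and $p/2$, and vanishes elsewhere. By (6), the kink has parity coefficient $\kappa\chi(\sigma^T)$, where

$$|\kappa|=\frac{2^{-p}}{4W}\cdot\frac4p\binom{p-3}{p/2-1}=\Theta(p^{-19/2}).$$

All errors total $O(p^{-13})=o(|\kappa|p^{-2})$. These formulas also bound the variation over $x$ by a polynomial in $p$.

**Verification of (S2) and (S5).** Probes have at most $4W$ events, and the anchor has $O(Z)$. Taking $\alpha$ uniform shows that a probe has normalized gain at least $-4W\log(2R)$ at $\theta^\circ$. Since $\log(\nu_e/d_e)\le\nu_e$, the sum in (S2) is at most $4W(RZ+B\log(2R))=p^{O(1)}B$.

On $\Theta_{b,\sigma}$, after ordering the columns, the probe gains are $p^{O(1)}$-Lipschitz functions of $O(p)$ bounded parameters. This gives a net of size $e^{O(p^2)}$.

We have obtained a switch system on $R+(12p+1)B$ features, with exponent independent of $p$ and $B$.

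### C.2 Rare-Event Losses

Apply Definition 5.1 with $E=2I_2$ and $\zeta=p^{-7}$. Index the third mode by $\pm$. Put $\theta_{(j,k)}=v_jc_k$, and let $\mu$ be the mean of these entries. The gain is

$$g(x,\theta)=\max_{|a|\le1}\ \frac1\gamma\sum_e\big[f(m_0,x_e)-f(m_0+\beta a\theta_e,x_e)\big].$$

The function being maximized vanishes at $a=0$. Its derivative is within $(|x|+1)\zeta$ of $\sum_{e\in x}\theta_e-\mu$. Hence $g$ is within $(|x|+1)\zeta$ of the *ideal gain* $|\sum_{e\in x}\theta_e-\mu|$.

**Construction.** Let $B=\lfloor I_2/(20p)\rfloor\ge1$. Give each switch $j$ two features $j^+,j^-$, which its flip exchanges. Reserve a hub feature $0$. Among the remaining features choose disjoint sets $J_+,J_-$ of equal size, with $|J_+\cup J_-|\ge3I_2/4$. The anchor contains:

- nine copies of the *hub record* $\{(0,+),(j,s)\}$, for each sign $s$ and each $j\in J_s$;
- the records $\{(j^+,+),(j^-,-)\}$ and $\{(j^-,+),(j^+,-)\}$, for each switch $j$.

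A probe contains $(0,+)$, together with $(j^{x_u},+)$ for the $u$-th selected switch $j$, for each $u$.

Put $h=\theta_{(0,+)}$ and $\tau=p^{-5}$. Let $\theta\in\Theta_{b,\sigma}$ if, for some sign $\iota$,

$$|\mu|\le\tau,\qquad|h-\iota|\le\tau,\qquad|\theta_{(j^s,+)}-\iota s\sigma_j|\le\tau$$

for all switches $j$ of the block and both signs $s$.

At $\theta^\circ$, take $c_\pm=\pm1$, $v_0=1$, $v=\pm1$ on $J_\pm$, and $v_{j^\pm}=\pm1$. Every anchor record then has ideal gain $2$. Property (S1) holds by construction. Property (S2) holds because $I_2=O(pB)$ and all probe gains are $O(p)$.

**Verification of (S3).** Write $c_\pm=\bar c\pm\tilde c$, so that $|\bar c|+|\tilde c|\le1$. Put $\eta=2-|h|-|\tilde c|$. Negating $v$ preserves ideal gains, so assume $t=h-\mu\ge0$.

Let $y$ be the average of $\theta_{(j,s)}$ over the hub records. The mean of $v$ on $J_+\cup J_-$ differs from its overall mean by at most $1/2$. Therefore

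$$t+y\le|h|+|\bar c|/2+|\tilde c|\le2-\eta/2.$$

Bounding $|t+\cdot\,|$ by its chord on $[-1,1]$, the average ideal gain of a hub record is at most $\max(t,1)+\min(t,1)y$. This is at most $2-\eta/4$. For $t\ge1$ that is immediate, and for $t<1$ it follows from $ty\le\max\{0,(t+y)/2\}$.

A switch record has ideal gain at most $3|\bar c|+|v_{j^+}-v_{j^-}|$, and $|\bar c|\le\eta$. There are at least $27I_2/4$ hub records and at most $I_2/5$ switch records. So the ideal deficit relative to $\theta^\circ$ is at least

$$I_2\eta+2\sum_{\text{switches }j}\big(2-|v_{j^+}-v_{j^-}|\big).$$

If the true deficit is at most $\zeta I_2$, this expression is $O(\zeta I_2)$. Then $|\mu|$, $1-|h|$ and $1-|c_+|$ are $O(\zeta)$. In all but at most $B/50$ blocks, every switch has $2-|v_{j^+}-v_{j^-}|=O(p\zeta)=o(\tau)$. Those blocks are set.

**Verification of (S4) and (S5).** On $\Theta_{b,\sigma}$, a probe has gain $q(k)+O(p^{-4})$, where $k=\#\{u:x_u\sigma^T_u=1\}$ and $q(k)=|2k-p+1|$. The difference $\partial^2q$ equals $2$ at $p/2-2$ and $p/2-1$, and vanishes elsewhere. Equation (6) gives (S4) with

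$$|\kappa|=2^{-p}\,\frac4p\binom{p-2}{p/2-1}=\Theta(p^{-3/2}).$$

Since $q\ge1$, the derivative in $a$ has constant sign, and the maximum is attained at $a=\pm1$. The probe gains are thus $O(p)$-Lipschitz functions of $4p+1$ entries $\theta_e$ and of the two numbers

$$\gamma^{-1}\sum_e\big[f(m_0,0)-f(m_0\pm\beta\theta_e,0)\big]\in[-2,2].$$

This gives a net of size $e^{O(p^2)}$, proving (S5).

### C.3 Proofs of Theorems 5.1 and 5.2

An $\varepsilon$-optimal output meets the tolerance of Lemma B.2 whenever $\varepsilon\le p^{-2C'}2^{-p/2}$. Let $p_1$ be the largest even integer satisfying this inequality. For small $\varepsilon_0$, it exceeds all the constant thresholds above. Moreover, $p_1=O(\log(1/\varepsilon))$ and $2^{p_1}\ge\varepsilon^{-2}/\log^{O(1)}(1/\varepsilon)$.

Theorem 5.2 follows from Section C.2 and Lemma B.2 with $p=p_1$.

For Theorem 5.1, use a feature mode of size $I\ge n/(D-1)$, and place all events at the first index of every other feature mode. Concentrating the columns of those other modes at that index cannot increase (1). The problem therefore reduces to the matrix case in Section C.1.

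If $S\ge p_1^{C'}2^{p_1}$, take $p=p_1$ and

$$B=\min\Big\{\Big\lfloor\frac{I-R}{12p+1}\Big\rfloor,\ \Big\lfloor\frac S{p^{C'}2^p}\Big\rfloor\Big\}.$$

Otherwise take $B=1$ and the largest even $p$ with $p^{C'}2^p\le S$. The hypotheses on $n$ and $S$ ensure that $B\ge1$ and that $p$ is large enough. In both cases the inputs have at most $S$ events, and

$$B2^p\ge\frac{\min\{S,\ n/\varepsilon^2\}}{\log^{O(1)}(1/\varepsilon)}.$$

Lemma B.2 completes the proof. ∎
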